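# The Square-Root Cost of Misalignment in Alternating Server Selection and Routing with Smooth Link Penalties

Claude

*Autonomous unpublished manuscript*

***Abstract*—Geo-replicated services can coordinate the *mapping* of clients to data centers with the *routing* of responses by letting the two systems take turns minimizing one objective. Narayana, Jiang, Rexford and Chiang proposed this algorithm and observed convergence in 3–6 iterations. We determine its worst case, up to absolute constants, when the route costs used by each system are off by at most η.**

**Let the link penalty be smooth and strictly convex, with curvature that peaks at L at or below full utilization. Let each data center accept no more traffic than its total link capacity, which is at most D times that of its smallest link. For D ≥ 6, large t and small η, the excess cost per request after t iterations is Θ(LD/t + √(ηLD)) in the worst case over networks and initial mappings. Every equilibrium is within 2η of optimal, so the square-root loss comes from the dynamics. It occurs on a cycle in a nine-link network whose two systems differ only in the weight they give to latency. Charging both systems for moving traffic reduces the long-run loss to 4η, which is optimal up to a constant factor.**

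## I. Introduction

An online service provider (OSP) steers traffic with two systems. Mapping chooses a data center (DC) for each client, and routing chooses the egress link at that DC. Narayana *et al.* [1] argue that these systems should stay separate. Their *alternate projection* algorithm gives both the same objective, replaces link capacities with a convex penalty, and lets each system respond optimally to the other.

Two questions remain. The first is how many iterations the algorithm needs, since [1] reports measurements but no rate. The second is how closely the objectives must agree. An external mapping service may weigh latency slightly differently from the OSP, and measured latencies change between iterations. One might expect an error of a millisecond to cost about a millisecond.

That expectation holds at equilibria, but the algorithm need not reach one. We measure the loss in terms of the error η, the maximum curvature L of the penalty, and the largest ratio D between a DC's total capacity and its smallest link. Throughout, the penalty is smooth and no DC accepts more than its total link capacity. We make three contributions.

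**A tight bound on misalignment.** The algorithm can lose √(ηLD)/25 per request forever, and its long-run loss is at most 4√(ηLD) for η ≤ LD (§IV). The bad behavior survives small perturbations, and it passes the convergence test used in [1].

**A tight iteration count.** With identical objectives, the worst-case loss after t iterations lies between LD/(20t) and 4LD/t (§IV). Three links suffice for the lower bound.

**A modular remedy.** If each system charges itself η per request that it moves, the long-run loss is at most 4η (§V).

The lower bounds are the main results. They hold for *every* smooth, strictly convex penalty whose curvature peaks at or below full utilization, provided D ≥ 6, t is large and η is small. They use a chosen initial mapping, as can arise when a service restarts from its previous configuration. We do not prove them for the uniform cold start of [1], or for other modular algorithms.

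## II. Why Alternation Falls Short

We first describe the mechanisms informally. The appendices give the exact constructions.

**A small link can throttle entry to a large DC.** When a client sends no traffic to a DC, routing assigns it the link with the lowest marginal cost, however small that link is. Mapping can then admit only what this link carries. If many clients wait behind one small link, they enter a few at a time.

**A small disagreement can move a lot of traffic.** Suppose a DC has a fast, expensive link and a slow, cheap one. An absent client is offered the fast link, so mapping sends it there. Routing then spills most of its traffic to the slow link. If mapping dislikes latency slightly more than routing does, it withdraws the client, and the process repeats.

**Mapping's averages can hide a large swing.** Suppose this client returns to a second DC, where a small share of its traffic uses a small link. Mapping sees only the average cost over the client's links. A push of size η can therefore raise the small link's marginal cost by much more than η.

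**Two swings can lock a client out.** Place two such small links in one DC, swinging in opposite phases. A waiting client is always assigned the emptier one, which is the one about to fill. The client never enters, so routing never moves it to the large links that would serve it well.

## III. Network & Algorithm Models

### A. Service Model

**Network.** We use the model of [1]. DC i has its own set $J_i$ of links, and link j has capacity $\mathrm{cap}_j>0$. Client c has volume $\mathrm{vol}_c>0$, and $V=\sum_c \mathrm{vol}_c$. The *spread* of the network is

$$D=\max_i \frac{\sum_{j\in J_i}\mathrm{cap}_j}{\min_{j\in J_i}\mathrm{cap}_j}.$$

**Decisions.** Mapping sends a fraction $\alpha_{ic}$ of client c to DC i. Routing sends a fraction $\beta_{jc}$ of that traffic over $j\in J_i$. The flows are $x_{jc}=\mathrm{vol}_c\alpha_{ic}\beta_{jc}$, the loads are $y_j=\sum_c x_{jc}$, and the utilizations are $u_j=y_j/\mathrm{cap}_j$.

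**Request caps.** A mapping is feasible if $\sum_c\mathrm{vol}_c\alpha_{ic}\le B_i$ for all i. We assume that one exists and that $B_i\le\sum_{j\in J_i}\mathrm{cap}_j$.

### B. Objective and Penalty

The *cost table* is $a_{jc}=\mathrm{price}_j+K\cdot\mathrm{perf}_{jc}$, where perf denotes latency. The cost per request is

$$F_a(\alpha,\beta)=\frac1V\Big(\sum_{j,c}a_{jc}x_{jc}+\sum_j \mathrm{cap}_j\,\varphi(u_j)\Big). \tag{1}$$

This is the penalized objective of [1], with the normalizing constants absorbed in φ. We write $F=F_a$ and denote its minimum by $F^*$. The *gap* of a configuration is $F-F^*$.

**Smooth penalties.** We assume that $\psi=\varphi'$ is nondecreasing and L-Lipschitz on $[0,\infty)$. For the lower bounds we also assume that φ has *window w* > 0. This means that ψ is strictly increasing and has slope at least 0.9L on some interval $[u_0,u_0+w]\subseteq[0,1]$.

Every strictly convex $C^2$ penalty whose second derivative attains its maximum L in [0,1] has a window. The quadratic $Lu^2/2$ has w = 1.

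**Why smoothness is assumed.** The penalty in [1] is piecewise linear, and a corner can stop the algorithm even when the objectives agree. Take $\varphi(u)=\max(0,u-1)$. One DC has links with (capacity, cost) equal to (1, 0) and (2, 1/3). Another has a single link (2, 2/3). A client of volume 2 sends one unit on the first link and one on the third. Each system is then at its unique optimum, yet the gap is 1/6. The convergence theorem of [1] therefore needs a condition that excludes such corners.

### C. Alternate Projections with Misalignment

Each step uses its own table $\tilde a$. The *misalignment* is at most η if every such table satisfies $a\le\tilde a\le a+\eta$ entrywise. Adding a constant to a table changes no step, so this also covers errors of ±η/2.

**Mapping step.** Given β, choose a feasible α that minimizes $F_{\tilde a}(\alpha,\beta)$.

**Routing step.** Given α, choose β so that, at the resulting loads,

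$$\beta_{jc}>0,\ j\in J_i\quad\Longrightarrow\quad j\in\arg\min_{j'\in J_i}\big(\tilde a_{j'c}+\psi(u_{j'})\big). \tag{2}$$

For clients with traffic at i, this is the optimality condition for minimizing $F_{\tilde a}$ over β. For the others, it is the refinement of [1], [2], which routes an infinitesimal phantom demand.

A run starts with a feasible mapping and a routing step. Each *iteration* is a mapping step followed by a routing step. We write $g_t$ for the gap after t iterations. An *equilibrium* is a pair (α, β) in which each component is a valid step given the other.

## IV. Tight Worst-Case Bounds

We give the guarantees in §IV-A and the matching networks in §IV-B.

### A. What the Algorithm Guarantees

A mapping step could always move part of the way to the optimal mapping while keeping the current routes. Comparing against this move gives the following bounds (Appendix A).

**Theorem 1:** *Let the misalignment be at most η. Every equilibrium has gap at most 2η. If η ≤ LD, then every run satisfies*

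$$g_t\le 4LD/t+4\sqrt{\eta LD}\qquad\text{for all } t\ge1.$$

### B. Matching Lower Bounds

The first term is attained by clients waiting behind a small link (Appendix B).

**Theorem 2:** *Let φ have window w, let D ≥ 6, and let T ≥ D/w be an integer. There are a network of spread D, with two DCs and three links, and an initial mapping from which every run with η = 0 has $g_T\ge LD/(20T)$.*

The second term is attained by the lockout of §II (Appendix C).

**Theorem 3:** *Let φ have window w, let D ≥ 6, and let $0<\eta\le Lw^2/D$. There are a network of spread D, with four DCs, nine links and at most seven clients, an initial mapping, and a weight K′ > K with the following properties.*

1. *If routing uses K and mapping uses K′, the misalignment is at most η. In every run the flows have period two, and*
$$g_t>\sqrt{\eta LD}/25\qquad\text{for all } t.$$
2. *The same flows arise when both systems use K and share one table of latencies, whose errors lie in [0, η] and alternate between iterations.*
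3. *The inequality in part 1 persists under all sufficiently small changes to the prices, latencies and initial mapping, and with any sufficiently small phantom demand δ > 0.*

By symmetry, the objective in part 1 has the same value after every iteration. A test that compares successive objective values, as in [1], reports convergence at once.

For example, take the quadratic penalty with L = 1000 ms, D = 100 and η = 1 ms. Any equilibrium is within 2 ms of optimal. The cycle loses more than 12 ms per request, and the locked-out client sees more than 100 ms of avoidable latency.

Since max(X/20, Y/25) ≥ (X + Y)/45, the three theorems combine as follows.

**Corollary 4:** *Let φ have window w, and let D ≥ 6, t ≥ D/w and $0\le\eta\le Lw^2/D$. Over networks of spread at most D and runs with misalignment at most η,*

$$\frac1{45}\Big(\frac{LD}{t}+\sqrt{\eta LD}\Big)\ \le\ \sup g_t\ \le\ 4\Big(\frac{LD}{t}+\sqrt{\eta LD}\Big).$$

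Guaranteeing a small gap ε thus takes Θ(LD/ε) iterations, and objectives that agree to within Θ(ε²/(LD)).

## V. Removing the Square Root

**Switching charges.** The cycle is driven by moves whose apparent benefit is below η per request. Both systems can decline such moves. For current flows x and candidate flows x′, let

$$M(x,x')=\frac1{2V}\sum_{j,c}|x'_{jc}-x_{jc}|$$

be the fraction of traffic moved. A *charged* step minimizes $F_{\tilde a}+\eta M$ over that system's own variables. Clients with no traffic at a DC are still routed by (2).

Both problems remain convex, and routing still decomposes across DCs. The systems need to know the bound η, but they exchange no new information. Appendix A proves the following.

**Theorem 5:** *If the misalignment is at most η and all iterations use charged steps, then F never increases, and $g_t\le 4LD/t+4\eta$ for all t ≥ 1.*

**A linear loss is unavoidable.** Take one client of volume 1 and two DCs, each with one link of capacity N. Let every observed table be (η, η). Any algorithm puts at least half the traffic on one link. The true cost may be η there and 0 on the other link. The gap is then at least η/2 − L/(2N), which tends to η/2 as N grows.

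## VI. Related Work

**Server selection and traffic engineering.** DiPalantino and Johari [2] and Jiang *et al.* [3] model the two systems as players in a game, and study how aligning their objectives affects equilibria. The model and algorithm here are from [1], which also identifies misalignment and clients with no traffic as separate causes of bad outcomes. Theorem 3 shows that the two interact even after the refinement (2), when every equilibrium is good. We know of no earlier published lower bound on this algorithm's rate or sensitivity. Xu and Li [4] use a different decomposition, to which our bounds do not apply.

**Nearly aligned games.** Goemans, Mirrokni and Vetta [5] showed that best-response cycles can be much worse than equilibria. For finite games close to a potential game, Candogan *et al.* [6] show that best responses reach a set of approximate equilibria, with an error that grows with the number of strategy profiles. Konda *et al.* [7] bound the welfare of such cycles. Anagnostides *et al.* [8] prove a square-root guarantee for mirror descent in near-potential games. The latter three results are guarantees. Theorem 3 shows that a square-root loss actually occurs, under exact best responses in a network with a fixed number of links.

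**Techniques.** The upper bounds follow the standard Frank–Wolfe analysis [9], [10]. Rates of order 1/t are also known for convex alternating minimization [11]. We claim no novelty for that method. Oscillation from stale load information [12] and hysteresis in server selection (recently, [13]) are also familiar. Theorem 5 identifies an amount of hysteresis that suffices here.

## VII. Conclusion

Under smooth penalties, the equilibria of alternate projections degrade linearly with misalignment, while its worst-case runs degrade with the square root. We showed that this loss and the LD/t convergence rate are both tight in the ranges of Corollary 4. A switching charge restores linear degradation and keeps mapping and routing separate.

## Appendix A: Proofs of Theorems 1 and 5

Let $(\alpha^*,\beta^*)$ be optimal, with flows $x^*$. For a configuration (α, β), let $m_{jc}=a_{jc}+\psi(u_j)$ be the true marginal costs. For θ ∈ [0,1], the mapping $\alpha_\theta=(1-\theta)\alpha+\theta\alpha^*$ is feasible.

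**Lemma 6:** *Let (α, β) have gap g. Suppose that, for every client and DC, β uses only links whose $m_{jc}$ is within ε of the minimum at that DC. Then*

$$F(\alpha_\theta,\beta)-F(\alpha,\beta)\le-\theta g+\theta\varepsilon+\theta^2LD.$$

*Proof.* Let $\hat x$ and $\hat y$ be the flows and loads of $(\alpha^*,\beta)$. The flows $\hat x$ and $x^*$ have the same mapping, so $\langle m,\hat x\rangle\le\langle m,x^*\rangle+\varepsilon V$. Since (1) is convex in the flows, $\langle m,x^*-x\rangle\le-gV$.

The flows of $(\alpha_\theta,\beta)$ are $x+\theta(\hat x-x)$. As ψ is L-Lipschitz,

$$V\big(F(\alpha_\theta,\beta)-F(\alpha,\beta)\big)\le\theta\langle m,\hat x-x\rangle+\frac{\theta^2L}{2}\sum_j\frac{(\hat y_j-y_j)^2}{\mathrm{cap}_j}.$$

The request caps give $0\le y_j,\hat y_j\le D\,\mathrm{cap}_j$. Hence the last sum is at most $\sum_j(\hat y_j^2+y_j^2)/\mathrm{cap}_j\le2DV$. ∎

We also use the following bound. All flow vectors have total V, and the entries of $\tilde a-a$ lie in [0, η]. Therefore

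$$\big|[F_{\tilde a}(x')-F_{\tilde a}(x)]-[F(x')-F(x)]\big|\le\eta M(x,x')\le\eta. \tag{3}$$

The move from α to $\alpha_\theta$ has M ≤ θ.

*Proof of Theorem 1.* After a routing step, Lemma 6 applies with ε = η. At an equilibrium, moving to $\alpha_\theta$ does not lower the mapping objective. Together with (3), this gives

$$-\theta\eta\le-\theta g+\theta\eta+\theta^2LD.$$

Dividing by θ and letting θ → 0 yields g ≤ 2η.

In a run, (3) shows that the mapping step is at most η worse than $\alpha_\theta$, and that the routing step raises F by at most η. Put $\Lambda=LD$ and $e_t=g_t-\eta$. Then

$$e_{t+1}\le(1-\theta)e_t+\theta^2\Lambda+2\eta\qquad\text{for all }\theta\in[0,1]. \tag{4}$$

If Λ/8 ≤ η ≤ Λ, taking θ = 1 gives $g_t\le\Lambda+3\eta\le4\sqrt{\eta\Lambda}$.

Otherwise let $R=\sqrt{8\eta\Lambda}$, so that 2η ≤ R ≤ Λ. Let $z_t=4\Lambda/(t+3)$. We claim that $e_t\le R+z_t$ for t ≥ 1. The case t = 1 follows from θ = 1. For the inductive step take $\theta=(R+z_t)/(2\Lambda)\le1$. Then

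$$e_{t+1}\le R+z_t-\frac{(R+z_t)^2}{4\Lambda}+2\eta\le R+z_t-\frac{z_t^2}{4\Lambda}\le R+z_{t+1}.$$

Finally, $R+\eta\le4\sqrt{\eta\Lambda}$. ∎

*Proof of Theorem 5.* By (3), the change in F during a step is at most the change in the charged objective. Staying put is allowed, so F never increases.

After a charged routing step, shifting a little traffic from a used link to another link adds at most η per unit to the charge. Used links are thus within η of the minimum marginal cost under $\tilde a$, and within 2η under a. So Lemma 6 applies with ε = 2η.

The charged objective of the move to $\alpha_\theta$ changes by at most its true change plus 2θη. Hence

$$g_{t+1}-4\eta\le(1-\theta)(g_t-4\eta)+\theta^2\Lambda.$$

This is (4) without its last term. The same induction with R = 0 gives $g_t-4\eta\le z_t$. ∎

## Appendix B: Proof of Theorem 2

**Conventions for both constructions.** We set K = 1. Prices and latencies may be given negative values, since adding a common constant changes no step and no gap. A request cap equals the DC's total capacity unless stated otherwise. A client of volume zero is omitted.

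Every client–link pair not listed is *blocked*: it has a latency H so large that it carries no traffic in the steps below. The routes of a client at a DC where all its links are blocked are irrelevant.

We verify routing steps by (2). For a mapping step, the *cost of c at DC i* is

$$\sum_{j\in J_i}\beta_{jc}\big(\tilde a_{jc}+\psi(u_j)\big),$$

evaluated at the proposed loads. The proposal is optimal if each client uses only DCs that minimize this cost plus a multiplier $\mu_i\ge0$, where $\mu_i=0$ if the cap is slack.

Since φ is strictly convex, all solutions of a step have the same loads. They therefore obey the same strict preferences. In every step below, the loads and strict preferences determine the flows, so tie-breaking plays no role.

**Network.** Let C = D − 1 and σ = C/(2T+1), so σ ≤ w. DC A has a link s of capacity 1 and a link b of capacity C. DC O has a link o of capacity C. All prices are zero. Choose

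$$\sigma\ge\sigma_0>\sigma_1>\dots>\sigma_{2T}\ge0.9\sigma,$$

and note that these numbers sum to at most C. Define

$$d_t=\psi(u_0)-\psi\Big(1+\frac{\sigma_t}{2C}\Big),\qquad q_t=\psi(u_0+\sigma_t)-\psi\Big(1-\frac{\sigma_t}{2C}\Big).$$

Then $d_t$ strictly increases, $q_t$ strictly decreases, and $q_t-d_t\ge0.9L\sigma_t$. The clients are:

- a *resident* of volume $u_0$, with latency 0 on s;
- clients k = 1, …, 2T of volume $\sigma_k$, with latency 0 on s, latency $\lambda_k\in(d_{k-1},d_k)$ on b, and latency $\omega_k\in(q_k,q_{k-1})$ on o;
- a *buffer* of volume $2C-\sum_{k\ge1}\sigma_k$, with latency 0 on b and o.

In particular, $\omega_k-\lambda_k>0.9L\sigma_k$.

Let $\alpha^t$ send the resident and clients k ≤ t to A, and clients k > t to O. It splits the buffer so that o carries $C-\sigma_t/2$. Both parts of the buffer are positive, and both caps are slack. We show that the run from $\alpha^0$ visits $\alpha^1,\dots,\alpha^T$.

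**Routing step at $\alpha^t$.** Route clients k ≤ t on b and the other numbered clients on s. The loads are $u_0$ on s and $C+\sigma_t/2$ on b. For client k, the marginal cost on b minus that on s is $\lambda_k-d_t$. This is negative for k ≤ t and positive for k > t, so (2) holds.

**The next mapping step.** With these routes, $\alpha^{t+1}$ puts $u_0+\sigma_{t+1}$ on s, and $C-\sigma_{t+1}/2$ on each of b and o. The buffer is therefore indifferent. For client k, the cost at A minus the cost at O is:

- $\lambda_k-\omega_k<0$ if k ≤ t;
- $q_{t+1}-\omega_k<0$ if k = t + 1;
- $q_{t+1}-\omega_k>0$ if k > t + 1.

So $\alpha^{t+1}$ is the mapping step.

**The gap.** After iteration T, move clients k > T from o to b, and move an equal volume of the buffer from b to o. The buffer has enough traffic on b because $\sum_k\sigma_k\le C$. No load changes, so the result is feasible and has the same penalty. Using V ≤ 2C + 1 ≤ 2.2C, T ≥ 6 and C ≥ 5D/6,

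$$g_T\ge\frac1V\sum_{k>T}0.9L\sigma_k^2\ge\frac{0.729\,TLC}{2.2\,(2T+1)^2}\ge\frac{LD}{20T}.\qquad∎$$

## Appendix C: Proof of Theorem 3

### 1. The network

Set

$$C=\frac{D-2}{2},\qquad\kappa=0.006\,\eta,\qquad\sigma=\sqrt{\kappa C/L}.$$

Then C ≥ 2, C ≥ D/3 and 10σ ≤ w ≤ 1. Choose ζ ∈ (0, 0.9σ) with

$$\psi(u_0+10\sigma-10\zeta)-\psi(u_0+\sigma)=\psi(1+10\zeta/C)-\psi(1-\zeta/C). \tag{5}$$

Such a ζ exists by continuity: the left side is larger at ζ = 0, and the right side is larger at ζ = 0.9σ. Fix N ≥ max(6C, CL/κ).

**Links.** The network contains two symmetric *copies*, k = 1, 2.

- DC A has links $s_1,s_2$ of capacity 1 and links $b_1,b_2$ of capacity C.
- DC O has a link o of capacity N.
- DC $E_k$ has a fast link $f_k$ of capacity N, a slow link $h_k$ of capacity 5N, and request cap 0.9C.

The spread is max(2C + 2, 6) = D.

**Prices.** The *level* of link j at load y is $p_j(y)=\mathrm{price}_j+\psi(y/\mathrm{cap}_j)$. We fix each price by prescribing one level:

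$$p_b(C)=0,\qquad p_s(u_0+\sigma)=p_b(C-\zeta),\qquad p_o(2C-11\sigma+\zeta)=0,$$

$$p_f(0)=-5\kappa,\qquad p_h(0.72C)+\tfrac34H=p_f(0.18C).$$

Put $\rho^-=p_b(C-\zeta)<0$ and $\rho^+=p_b(C+10\zeta)>0$. By (5), $p_s(u_0+10\sigma-10\zeta)=\rho^+$. Also put

$$\Delta=p_s(u_0+10\sigma),\qquad\Delta'=-p_s(u_0+\sigma-\zeta).$$

We have $|\rho^-|\le L\zeta/C\le L\zeta/2\le0.45L\sigma$. The slope bounds on the window then give

$$7.65L\sigma\le\Delta\le9L\sigma,\qquad0<\Delta'\le1.5L\zeta. \tag{6}$$

At $E_k$ we have

$$p_f(0.9C)<-4\kappa,\qquad p_h(0)+\tfrac34H>p_f(0)=-5\kappa. \tag{7}$$

The first inequality follows from N ≥ CL/κ. The second holds because load 0.72C on h is a lower utilization than load 0.18C on f.

**Clients.**

| Client | Volume | Latencies on unblocked links |
|---|---|---|
| swing client $c_k$ | C | 0 on $s_k,b_k,f_k$; 3H/4 on $h_k$ |
| buffer $z_k$ | C | 0 on $b_k$ and o |
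| resident $r_k$ | $u_0$ | 0 on $s_k$ |
| victim v | 0.9C | 0 on $s_1,s_2$; 0.1Δ on $b_1,b_2$; 0.9Δ on o |

Routing uses K = 1 and mapping uses K′ = 1 + η/H, where H ≥ max(Δ, 20η). All latencies lie in [0, H], so the misalignment is at most η.

As H grows, the marginal costs of unblocked pairs stay bounded under both tables. Those of blocked pairs are at least H/4 − O(1). Blocking is therefore effective for large H.

### 2. The cycle

At any time one copy is *high* and the other is *low*. The high swing client is entirely at A. The low one has 0.1C at A and 0.9C at $E_k$. The residents are at A and the victim is at O.

The high buffer has 10σ at A, and the low buffer has 0.9C + σ − ζ there. Both amounts lie in (0, C), and the remainders go to O. Link o thus carries 2C − 11σ + ζ and has level 0. The caps at A and O are slack.

The run starts from this mapping with copy 1 high. We claim that every mapping step exchanges the roles of the copies, and that A passes through the following states.

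| State of copy k | $c_k$ on $s_k$ | Load of $b_k$ | Level of $s_k$ | Level of $b_k$ |
|---|---|---|---|---|
| high, after mapping | 10σ | C | Δ | 0 |
| high, after routing | 10(σ − ζ) | C + 10ζ | $\rho^+$ | $\rho^+$ |
| low, after mapping | σ − ζ | C | −Δ′ | 0 |
| low, after routing | σ | C − ζ | $\rho^-$ | $\rho^-$ |

**Routing step.** At A, each swing client has equal marginal costs on its two links, as (2) requires. The victim has no traffic at A. Its marginal costs are $\rho^-$ and $\rho^+$ on the small links, and these values plus 0.1Δ on the large links. It is therefore assigned the small link of the low copy.

At the low copy's DC $E_k$, the flows 0.18C on $f_k$ and 0.72C on $h_k$ have equal marginal costs. The share on $h_k$ is thus 4/5. The high copy's DC $E_k$ is empty, so by (7) its swing client is assigned $f_k$.

**Mapping step.** Keep these routes and exchange the roles of the copies. One swing client's traffic at A is multiplied by 10, and the other's is divided by 10. With the stated buffer amounts, this gives the "after mapping" rows. We check optimality client by client.

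- *The swing client that becomes high* has share 10σ/C on $s_k$. By (6), its cost at A is 10σΔ/C ≤ 90κ. Mapping overestimates its cost on $h_k$ by 3η/4. By (7), its cost at the now empty $E_k$ exceeds
$$-5\kappa+\tfrac45\cdot\tfrac34\eta=95\kappa.$$
It strictly prefers A.

- *The swing client that becomes low* has share 10(σ − ζ)/C on $s_k$. By (6), its cost at A is
$$-\frac{10(\sigma-\zeta)\Delta'}{C}\ge-\frac{15L\zeta(\sigma-\zeta)}{C}\ge-3.75\kappa.$$
Its cost at $E_k$ is $p_f(0.9C)<-4\kappa$. The cap there is tight, and a positive multiplier equalizes the two costs.

- *The victim* is assigned the small link of the copy that becomes high. Its cost is Δ at A and 0.9K′Δ < Δ at O. It stays at O.

- *Each buffer* has cost 0 at both A and O. *Each resident* is blocked outside A.

This proves the claim.

**The gap.** In any of these states, move the victim from o to the low copy's large link. Move 0.9C of the low buffer in the opposite direction. No load changes, and the total cost falls by 0.9C · 0.8Δ. Since $V=4.9C+2u_0\le5.9C$,

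$$g_t\ge\frac{0.72\,\Delta}{5.9}\ge0.93L\sigma\ge0.93\sqrt{0.002\,\eta LD}>\frac{\sqrt{\eta LD}}{25}.$$

This proves part 1.

### 3. A shared table

Let both systems use K = 1. For each mapping step, overestimate by 0.6η the latencies of $c_k$ on both $f_k$ and $h_k$, where k is the copy about to become high.

Adding one amount to both links does not affect routing, so the adjacent routing step may use the same table. The swing clients' mapping costs are exactly those computed above, and the victim still prefers O. The flows are unchanged, which proves part 2.

### 4. Perturbations

For ε > 0, let U be the compact set of routings that agree with either phase of the cycle, apart from irrelevant routes and three deviations:

- the low swing client's flow on $s_k$ may differ by up to ε;
- the high swing client's flow on $s_k$ may differ by up to 10ε;
- the low swing client's share on $h_k$ may differ by up to ε.

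Here flows are evaluated at the cycle's mapping. We first show that one unperturbed iteration from U ends within half of these ranges.

The strict preferences and flow bounds that these deviations affect have margins independent of N and H. Choose ε small enough to preserve them, and to keep the loads of $s_1,s_2$ after routing inside the window.

The mapping step then treats the swing clients and the victim as before. The load of $s_k$ deviates from the table by some $\xi_k$, of size at most 10ε in the new high copy and at most ε in the new low copy.

The buffers bring $b_1$, $b_2$ and o to a common level. These three loads therefore move in the same direction, by at most 11ε in total. Looking at o, the common level has size at most 11Lε/N. The function $p_b$ is strictly increasing and does not depend on N. So we can choose N, and then H, large enough that each load on $b_k$ deviates by some ξ′ with |ξ′| ≤ 0.4ε.

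After the routing step, let the load of $s_k$ deviate by $e_k$. The load of $b_k$ then deviates by $\xi_k+\xi'-e_k$. The two levels change equally, so these deviations have the same sign, and

$$0.9L|e_k|\le(L/C)\,|\xi_k+\xi'-e_k|.$$

As C ≥ 2, this gives $|e_k|\le|\xi_k+\xi'|/2.8$. That is at most 5ε in the high copy and at most ε/2 in the low copy. The share on $h_k$ returns to exactly 4/5. The exchange that bounds the gap remains available.

Now perturb the prices and latencies, and add a phantom demand δ. The conditions that define both steps are preserved under limits. By compactness, as the perturbations tend to zero, all outcomes of an iteration from U approach the unperturbed outcomes uniformly.

Routes chosen by strict preferences stay the same, and the three deviations stay within their full ranges. So sufficiently small perturbations map U into U. The same limit argument shows that the routing step at a nearby initial mapping lies in U. The gap is continuous and the inequality in part 1 is strict, so it holds throughout the perturbed run. This proves part 3. ∎
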